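# Multi-kernel spectral clustering: A short proof of the entrywise bounds and exact recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Pan, Zhang and Zhou recently obtained row-wise perturbation bounds for the leading eigenvectors of multi-kernel matrices and deduced exact recovery for spectral clustering. We give a short, self-contained proof of these theorems. It rests on one deterministic proposition, obtained by splitting the eigenvector equation into cluster averages and deviations from those averages. The argument also covers eigenvalues, normalized Laplacians and data-driven bandwidths, and it attains the eigenvector rate that the original paper left open. Two of the original estimates tacitly use a moment condition. We state it explicitly and show that both are false without it.

## 1 Introduction

Kernel spectral clustering embeds observations $x_1,\dots,x_n\in\mathbb R^p$ through the leading eigenvectors of a similarity matrix and then applies $K$-means. For data with several distance scales, Lin, Pan, Zhang and Zhou [1] use the matrix $K=K(h)$ with entries

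$$K_{ij}=(1-\delta_{ij})\sum_{t=1}^T\alpha_t\exp\big(-\|x_i-x_j\|^2/h_t\big),\qquad \alpha_t>0,\quad\sum_t\alpha_t=1.$$

Their central result [1, Theorem 2.3] compares the spectral embedding of $K$, row by row, with that of a blockwise constant matrix $\bar K$. Exact recovery [1, Theorem 3.3] is deduced from it.

The proof in [1] passes through a random intermediate matrix and expands the two resulting eigenvector errors into twelve terms. It uses decoupling, a barrier argument for covariance matrices, Rouché's theorem and contour integrals. A net argument then handles data-driven bandwidths.

None of these tools is needed. Let $P$ be the projection that averages a vector over each cluster. Since $(I-P)\bar K=0$, every eigenpair of $K$ satisfies

$$\lambda\,(I-P)u=(I-P)(K-\bar K)u .$$

Hence the absolute row sums of $K-\bar K$ control $(I-P)u$ entrywise. The other part, $Pu$, is constant on clusters, so a Euclidean bound on its error is already an entrywise bound, with a gain of $n^{-1/2}$.

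This has three consequences. First, the perturbation bounds of [1] follow, with sharper rates, from estimates on row sums and block sums. Second, the rate asked for in [1, Remark 2.2] holds. Third, the perturbation argument uses no independence, so it applies directly to bandwidths chosen from the data.

We make explicit two hypotheses that the proofs in [1] use but its theorem statements omit. One is a polynomial moment bound, needed only for two refined estimates (Remark 2.2). The other is that $K$-means assigns each point to a nearest center (Remark 3.1).

### 1.1 Organization

Section 2 states the perturbation bounds, and Section 3 the clustering results. Appendices A–D contain the proofs, with the main argument in Proposition A.1. Appendix E shows that the moment condition cannot be dropped, and is not used in the proofs.

### 1.2 Related works

Entrywise expansion of high-dimensional kernel matrices goes back to El Karoui [8], and Yan and Sarkar [13] used entrywise concentration for kernel clustering. Cohen-Steiner and de Vitis [5] studied radial kernels through the projection onto clusterwise constant functions and obtained $\ell_2$ guarantees. Our model, the matrix $\bar K$ and the algorithm come from [1]. So does the routine distance estimate in Lemma B.1, whose proof we repeat.

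Closest in method are the deterministic row-sum bounds of Fan, Wang and Zhong [9], Cape, Tang and Priebe [4], and Damle and Sun [6]. The first step of our proposition adapts the projection and absorption argument of [4]. When the embedding dimension equals $\operatorname{rank}\bar K$, the unweighted eigenvector bound can also be obtained from [4, Theorem 4.2] and a row-sum estimate. General eigenspaces are treated in [6] by a Newton–Kantorovich argument, in terms of an $\ell_{2,\infty}$ separation parameter. Projecting onto the whole cluster space lets us use only the ordinary eigengap, and also handles the eigenvalue-weighted embedding. Little, Xie and Sun [11] exploit blockwise constant eigenvectors in a related analysis of multidimensional scaling.

The remaining devices are classical, and we prove them where they are used. They are the Sylvester estimate behind the Davis–Kahan theorem [7], a commutator inequality of Bhatia, Davis and Kittaneh [3], and the square-root estimate of van Hemmen and Ando [10]. The final $K$-means step is an easy case of the argument in [2, Lemma D.1].

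### 1.3 Notations

For a matrix, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the operator and Frobenius norms, $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row, and $\|\cdot\|_\infty$ is the largest absolute row sum. Thus

$$\|BXC\|_{2,\infty}\le\|B\|_\infty\|X\|_{2,\infty}\|C\|,\qquad\text{and}\qquad \|E\|\le\|E\|_\infty\ \text{ for symmetric }E.$$

If $X=O_1DO_2^\top$ is a singular value decomposition, then $\operatorname{sgn}X=O_1O_2^\top$.

Constants in $\lesssim$ and $\asymp$ do not depend on $n$, which is always large. An event holds *with high probability* if, for every $C$, its probability is eventually at least $1-n^{-C}$. We write $X\prec Y$ if, for every $\varepsilon>0$, the bound $X\le n^\varepsilon Y$ holds with high probability, uniformly in any parameters.

The proofs quote only two results.

- **Weyl's inequality.** The $k$-th largest eigenvalues of symmetric matrices $B,C$ differ by at most $\|B-C\|$.
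- **McDiarmid's inequality [12].** If a function $f$ of $n$ independent variables changes by at most $c$ when one variable is changed, then $\mathbb P\{|f-\mathbb Ef|\ge u\}\le2\exp(-2u^2/(nc^2))$.

## 2 Spectral perturbation bounds

The numbers $m$ of clusters and $T$ of kernels are fixed. Let $\mathcal C_1,\dots,\mathcal C_m$ partition $\{1,\dots,n\}$, with $n_k=|\mathcal C_k|$. The observations are

$$x_i=\mu_k+A_kz_i\qquad(i\in\mathcal C_k),$$

where $\mu_k$ and $A_k$ are deterministic, and the $z_i\in\mathbb R^{d_k}$ are independent with mean zero and identity covariance. Put $\Sigma_k=A_kA_k^\top$ and

$$\begin{aligned}
\theta_{k\ell}&=\|\mu_k-\mu_\ell\|^2+\operatorname{Tr}\Sigma_k+\operatorname{Tr}\Sigma_\ell,\\
\psi_{k\ell}&=\|\Sigma_k\|_{\rm F}+\|\Sigma_\ell\|_{\rm F}+\|A_k^\top(\mu_k-\mu_\ell)\|+\|A_\ell^\top(\mu_k-\mu_\ell)\|,\\
\rho&=\max_{k,\ell}\psi_{k\ell}/\theta_{k\ell}.
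\end{aligned}$$

### 2.1 Perturbation bounds for multi-kernel matrices

**Assumption 1** (multi-scale data). There are a constant $c_1>0$ and finitely many scales $\vartheta_s>0$, with $\vartheta_{s+1}\ge n^{c_1}\vartheta_s$, such that each $\theta_{k\ell}$ lies in one of the windows $I_s=[c_1\vartheta_s,\vartheta_s/c_1]$.

A bandwidth $\hbar_t$ *matches* $\vartheta_s$ if $c_1/2\le\hbar_t/\vartheta_s\le2/c_1$. A vector $\hbar=(\hbar_t)$ is *admissible* if every bandwidth matches a scale and every scale is matched. For such $\hbar$, define $\bar K=\bar K(\hbar)$ by

$$\bar K_{ij}=\sum_{t:\ \hbar_t\ge c_1^2\theta_{k\ell}/2}\alpha_t e^{-\theta_{k\ell}/\hbar_t}\qquad(i\in\mathcal C_k,\ j\in\mathcal C_\ell).\tag{2.1}$$

Let $\lambda_1\ge\dots\ge\lambda_n$ and $\bar\lambda_1\ge\dots\ge\bar\lambda_n$ be the eigenvalues of $K$ and $\bar K$, and fix $r\le m$. The diagonal matrices $\Lambda,\bar\Lambda$ contain the first $r$ eigenvalues, and $U,\bar U\in\mathbb R^{n\times r}$ contain corresponding orthonormal eigenvectors. Set

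$$S=\operatorname{sgn}(U^\top\bar U),\qquad\Delta=\bar\lambda_r-\bar\lambda_{r+1}.$$

Since $\operatorname{rank}\bar K\le m$, we have $\bar\lambda_{r+1}\ge0$ for $n>2m$. So $\Delta$ equals the effective eigengap of [1] whenever either is positive. Also $\Delta\le\bar\lambda_1\le n$.

**Assumption 2** (concentration). Uniformly in $i$ and in deterministic $a$ and $B$,

$$|\langle a,z_i\rangle|\prec\|a\|,\qquad|\langle z_i,Bz_i\rangle-\operatorname{Tr}B|\prec\|B\|_{\rm F}.$$

**Assumption 3** (eigengap). For a constant $c_3>0$, we have $1+n\rho\lesssim n^{-c_3}\Delta$.

**Assumption 4** (balance). For a constant $c_4>0$, all $\alpha_t\ge c_4$ and all $n_k\ge c_4n$.

These follow from the assumptions with the same numbers in [1]. In particular, the conditions $n^3\rho^2/\Delta^3\le n^{-2c_3}$ and $\Delta\ge n^{c_3}$ imposed there give Assumption 3, because $\Delta\lesssim n$. For the refined estimates we also use

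$$\max_i\mathbb E\|z_i\|^4\le n^{C}\quad\text{for some constant }C.\tag{M}$$

**Theorem 2.1** (eigenvalue and $\ell_{2,\infty}$ eigenvector perturbation). *Let $K=K(\hbar)$ and $\bar K=\bar K(\hbar)$, with $\hbar$ deterministic and admissible. Under Assumptions 1–4, we have $\lambda_r>0$ with high probability, $\|K-\bar K\|\prec1+n\rho$, and*

$$\|US-\bar U\|_{2,\infty}\prec\frac{1+n\rho}{\sqrt n\,\Delta},\qquad
\|U\Lambda^{1/2}S-\bar U\bar\Lambda^{1/2}\|_{2,\infty}\prec\frac{1+n\rho}{\Delta}.\tag{2.2}$$

*If (M) also holds, then*

$$\|\Lambda-\bar\Lambda\|\prec1+\frac{n^2\rho^2}{\Delta},\qquad
\|U\Lambda^{1/2}S-\bar U\bar\Lambda^{1/2}\|_{2,\infty}\prec\frac{\sqrt n\rho}{\Delta^{1/2}}+\frac1\Delta+\frac{n^2\rho^2}{\Delta^2}.\tag{2.3}$$

**Remark 2.1** (comparison with [1]). Let $\phi=\max_{k,\ell}(\|A_k^\top A_\ell\|_{\rm F}+\sqrt n\|A_k^\top A_\ell\|)/\theta_{k\ell}$. The rates in [1, Theorems 2.2 and 2.3] for the eigenvalues, the eigenvectors and the weighted embedding are, respectively,

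$$1+\sqrt n\phi+\frac{n^2\rho^2}{\Delta},\tag{2.4a}$$

$$\frac{\sqrt n\rho}{\Delta}+\frac{\sqrt n+n\phi}{\Delta^2}+\frac{n^{5/2}\rho^2}{\Delta^3},\tag{2.4b}$$

$$\frac{\sqrt n\rho}{\Delta^{1/2}}+\frac{n+n^{3/2}\phi}{\Delta^2}+\frac{n^3\rho^2}{\Delta^3}+\frac{n^{3/2}}{\Delta^{9/2}}.\tag{2.4c}$$

Since $\Delta\lesssim n$, the first bound in (2.2) implies (2.4b), and (2.3) implies (2.4a) and (2.4c), term by term. The first bound in (2.2) is exactly the rate left open in [1, Remark 2.2].

**Remark 2.2** (moments). The proof of [1, Lemma B.3] applies [1, Lemma A.5(v)] to linear and quadratic forms in the $z_i$. That step requires all moments of these forms to be polynomially bounded, which is stronger than (M). Some such hypothesis is necessary: Appendix E gives a model that satisfies every stated assumption of [1, Theorems 2.2 and 2.3] and violates both (2.4a) and (2.4c). When the $d_k$ grow polynomially, as in [1], condition (M) holds for log-concave vectors and for vectors whose entries have bounded fourth moments. It is not used for (2.2) or in Section 3.

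### 2.2 Perturbation bounds for normalized Laplacian matrices

Let $D$ and $\bar D$ be the diagonal matrices of row sums of $K$ and $\bar K$. Set $L=nD^{-1/2}KD^{-1/2}$ and $\bar L=n\bar D^{-1/2}\bar K\bar D^{-1/2}$.

**Theorem 2.2** (normalized Laplacian). *Theorem 2.1 holds with $(L,\bar L)$ in place of $(K,\bar K)$, where all spectral quantities, including the gap in Assumption 3, now refer to $L$ and $\bar L$.*

By the same comparison, and with the same proviso on moments, this contains [1, Theorems 2.4 and 2.5].

## 3 Multi-kernel spectral clustering

Let $N=\binom n2$. The algorithm of [1] takes quantile levels $\omega_t\in(0,1)$ and a constant $\varepsilon_*>0$, and proceeds as follows.

1. Let $h_t$ be the $\lceil\omega_tN\rceil$-th smallest of the numbers $\|x_i-x_j\|^2$, $i<j$.
2. Form $K(h)$, and let $y_1,\dots,y_n\in\mathbb R^r$ be the rows of $U\Lambda^{1/2}$.
3. Find centers $\hat a_1,\dots,\hat a_m$ and nearest-center labels $\hat\pi$ whose loss $\sum_i\|y_i-\hat a_{\hat\pi(i)}\|^2$ is at most $1+\varepsilon_*$ times the minimum.

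**Remark 3.1** (labels). The nearest-center property is also required in [1], as part of hypothesis (i) of its Lemma D.2. It can always be arranged, since moving each point to a nearest center does not increase the loss.

Define $\hbar^*_t$ as in Step 1, with each squared distance replaced by its mean $\theta_{k\ell}$. Let $N_s$ be the number of pairs $i<j$ whose mean lies in $I_s$.

**Assumption 5** (quantile levels). For each $s$, some $t$ satisfies $\sum_{s'<s}N_{s'}<\omega_tN<\sum_{s'\le s}N_{s'}$.

Every $\hbar_t^*$ lies in a window. The windows are disjoint, so by Assumption 5 each contains some $\hbar^*_t$. Hence $\hbar^*$ is admissible.

**Assumption 6** (eigengap). For a constant $c_6>0$, we have $\rho\le n^{-c_6}$, and $\bar K(\hbar^*)$ has gap $\Delta\ge c_6n$.

**Corollary 3.1** (data-driven bandwidths). *Suppose Assumptions 1, 2 and 4–6 hold. Let $K=K(h)$, and let $\bar K$ be either $\bar K(h)$ or $\bar K(\hbar^*)$. Then*

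$$\|US-\bar U\|_{2,\infty}\prec\frac{\rho}{\sqrt n}+\frac1{n^{3/2}},\qquad\|U\Lambda^{1/2}S-\bar U\bar\Lambda^{1/2}\|_{2,\infty}\prec\rho+\frac1n.$$

The choice $\bar K(h)$ gives [1, Corollary 3.2]. For the choice $\bar K(\hbar^*)$, let $\bar a_k$ be the common value of the rows of $\bar U\bar\Lambda^{1/2}$ indexed by $\mathcal C_k$.

**Assumption 7** (separation). For a constant $c_7>0$, we have $\bar s:=\min_{k\ne\ell}\|\bar a_k-\bar a_\ell\|\ge n^{c_7}(\rho+1/n)$.

**Theorem 3.2** (exact recovery). *Under Assumptions 1, 2 and 4–7, with high probability there is a permutation $\sigma$ of $\{1,\dots,m\}$ such that $\hat\pi(i)=\sigma(k)$ for all $k$ and all $i\in\mathcal C_k$.*

This is [1, Theorem 3.3].

## Appendix A. Perturbation analysis for multi-kernel matrices

### A.1 A deterministic bound

Let $P=\sum_kn_k^{-1}\mathbf 1_{\mathcal C_k}\mathbf 1_{\mathcal C_k}^\top$, $P^\perp=I-P$ and $\nu=(\min_kn_k)^{-1/2}$. Each row of $P$ has Euclidean norm at most $\nu$ and absolute sum $1$. Therefore

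$$\|PX\|_{2,\infty}\le\nu\|X\|,\qquad\|P^\perp\|_\infty\le2.\tag{A.1}$$

For symmetric matrices $B\succeq bI$ and $C\preceq cI$, we have the Sylvester estimate

$$\|XB-CX\|\ge(b-c)\|X\|.\tag{A.2}$$

Indeed, a top pair $u,v$ of left and right singular vectors of $X$ gives $u^\top(XB-CX)v=\|X\|(v^\top Bv-u^\top Cu)$.

**Proposition A.1.** *Let $M$ and $\bar M$ be symmetric $n\times n$ matrices, with $\bar M=P\bar MP$ and $n>2m$. Define $U,\bar U,\Lambda,\bar\Lambda,S,\Delta$ for this pair as in Section 2.1, and suppose $\Delta>0$. Put*

$$E=M-\bar M,\qquad\eta=\|E\|_\infty,\qquad\tau=\|PEP\|+\eta^2/\Delta.$$

*If $\eta\le\Delta/5$, then $\lambda_r>0$, $\tau\le2\eta$, and, with absolute constants,*

$$\|\Lambda-\bar\Lambda\|\lesssim\tau,\qquad\|US-\bar U\|_{2,\infty}\lesssim\frac{\nu\eta}{\Delta},\qquad
\|U\Lambda^{1/2}S-\bar U\bar\Lambda^{1/2}\|_{2,\infty}\lesssim\frac{\nu\eta}{\Delta^{1/2}}+\frac{\nu\bar\lambda_1^{1/2}\tau}{\Delta}.$$

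*Proof.* The bound $\tau\le2\eta$ is immediate. Set

$$W=US,\qquad G=S^\top\Lambda S,\qquad H=\bar U^\top W,\qquad g=4\Delta/5\ge4\eta.$$

By the definition of $S$, the matrix $H$ is symmetric and $0\preceq H\preceq I$. Weyl's inequality gives $G\succeq(\bar\lambda_{r+1}+g)I\succeq gI$, so $\lambda_r>0$. The eigenvector equation reads

$$WG-\bar MW=EW.\tag{A.3}$$

Since $\bar\lambda_r>0$, we have $P\bar U=\bar U$. Thus $P^\perp$, $Q:=P-\bar U\bar U^\top$ and $\bar U\bar U^\top$ are mutually orthogonal projections that sum to $I$ and commute with $\bar M$. We take the three components of (A.3) in turn.

*Control of the deviations from cluster averages.* As $P^\perp\bar M=0$, equation (A.3) gives $P^\perp W=P^\perp EWG^{-1}$. Hence, for $s\in\{0,\tfrac12\}$,

$$\|P^\perp W\|\le\eta/g,\qquad\|P^\perp WG^s\|_{2,\infty}\le2\eta g^{s-1}\|W\|_{2,\infty}.$$

The case $s=0$ and (A.1) give $\|W\|_{2,\infty}\le\nu+\frac12\|W\|_{2,\infty}$. So $\|W\|_{2,\infty}\le2\nu$, and

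$$\|P^\perp WG^s\|_{2,\infty}\le4\nu\eta g^{s-1}.\tag{A.4}$$

Moreover, the matrix $R:=PEW=PEPW+PEP^\perp W$ satisfies both $\|R\|\le\eta$ and $\|R\|\le\|PEP\|+\eta^2/g\lesssim\tau$.

*Control of the cluster averages.* Multiplying (A.3) by $Q$ gives

$$(QW)G-(\bar MQ)(QW)=QR.$$

Here $\bar MQ=\bar M-\bar U\bar\Lambda\bar U^\top\preceq\bar\lambda_{r+1}I$, so (A.2) yields $\|QW\|\le\|R\|/g$. The orthogonal decomposition $W=\bar UH+QW+P^\perp W$ and $W^\top W=I$ now show that

$$\|I-H\|\le\|I-H^2\|\le\|QW\|^2+\|P^\perp W\|^2\le2\eta^2/g^2\le1/8.$$

Consequently,

$$\|PW-\bar U\|\le\|QW\|+\|I-H\|\lesssim\tau/\Delta.\tag{A.5}$$

*Control of the eigenvalues.* Multiplying (A.3) by $\bar U^\top$ gives $HG-\bar\Lambda H=\bar U^\top R$. Adding the transpose, we obtain

$$(G-\bar\Lambda)H+H(G-\bar\Lambda)=\bar U^\top R+R^\top\bar U.$$

Since $H\succeq\frac78I$, estimate (A.2) with $B=H$ and $C=-H$ gives $\|G-\bar\Lambda\|\lesssim\tau$. The matrices $G$ and $\Lambda$ have the same eigenvalues, so Weyl's inequality proves the first bound.

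The matrix $X=G^{1/2}-\bar\Lambda^{1/2}$ solves $XG^{1/2}+\bar\Lambda^{1/2}X=G-\bar\Lambda$. By (A.2) once more,

$$\|X\|\lesssim\tau/\Delta^{1/2}\le\bar\lambda_1^{1/2}\tau/\Delta.\tag{A.6}$$

*Conclusion.* Since $U\Lambda^{1/2}S=WG^{1/2}$,

$$\begin{aligned}
US-\bar U&=P^\perp W+(PW-\bar U),\\
U\Lambda^{1/2}S-\bar U\bar\Lambda^{1/2}&=P^\perp WG^{1/2}+(PW-\bar U)\bar\Lambda^{1/2}+PWX.
\end{aligned}$$

In each line, (A.4) bounds the first term. The other terms are fixed by $P$, so (A.1) converts (A.5) and (A.6) into row-wise bounds with a factor $\nu$. Together with $\tau\le2\eta$, this proves the remaining two bounds. ∎

### A.2 Proof of Theorem 2.1

The probabilistic input is the following, proved in Appendix B.

**Proposition A.2** (row sums and block sums). *Suppose Assumptions 1, 2 and 4 hold and $\rho\lesssim n^{-c}$ for some $c>0$. Let $\hbar$ be deterministic and admissible, and put $E=K(\hbar)-\bar K(\hbar)$. Then $\|E\|_\infty\prec1+n\rho$. Under (M), also $\|PEP\|\prec1+n\rho^2$.*

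*Proof of Theorem 2.1.* Assumption 3 and $\Delta\lesssim n$ give $\rho\lesssim n^{-c_3}$. Hence $\|E\|\le\eta\prec1+n\rho$, and $\eta\le\Delta/5$ with high probability. Apply Proposition A.1 with $\nu\lesssim n^{-1/2}$ and $1\lesssim\Delta\le\bar\lambda_1\lesssim n$. The bound $\tau\le2\eta$ gives (2.2). Under (M),

$$\tau\prec1+n\rho^2+(1+n\rho)^2/\Delta\lesssim1+n^2\rho^2/\Delta.$$

This gives (2.3), because $(n\Delta)^{-1/2}\lesssim1/\Delta$. ∎

## Appendix B. Technical lemmas

For distinct $i\in\mathcal C_k$ and $j\in\mathcal C_\ell$, put

$$\xi_{ij}=\|x_i-x_j\|^2/\theta_{k\ell}-1,\qquad\xi=\max_{i\ne j}|\xi_{ij}|.$$

### B.1 Distances and row sums

**Lemma B.1** (pairwise distances). *Under Assumption 2, $\mathbb E\xi_{ij}=0$ and $\xi\prec\rho$.*

*Proof.* With $\Omega=A_k^\top A_\ell$, expand

$$\begin{aligned}\theta_{k\ell}\xi_{ij}={}&(\|A_kz_i\|^2-\operatorname{Tr}\Sigma_k)+(\|A_\ell z_j\|^2-\operatorname{Tr}\Sigma_\ell)\\&+2\langle\mu_k-\mu_\ell,A_kz_i-A_\ell z_j\rangle-2\langle z_i,\Omega z_j\rangle.\end{aligned}$$

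All four terms are centered, and Assumption 2 shows that the first three are $\prec\psi_{k\ell}$ in modulus. For the last, apply the linear estimate conditionally on $z_j$, and then the quadratic estimate:

$$\langle z_i,\Omega z_j\rangle^2\prec\|\Omega z_j\|^2\prec\|\Omega\|_{\rm F}^2+\|\Omega^\top\Omega\|_{\rm F}\le2\operatorname{Tr}(\Sigma_k\Sigma_\ell)\le\psi_{k\ell}^2.$$

A union bound over the pairs finishes the proof. ∎

The next lemma is deterministic, so the bandwidths in it may depend on the data.

**Lemma B.2** (row sums). *Let $\hbar$ be admissible. Suppose $\xi\le\delta\le1/3$ and $|h_t/\hbar_t-1|\le\delta$ for all $t$. Then, for $n\ge n_0(c_1)$,*

$$\|K(h)-\bar K(\hbar)\|_\infty\le2+3n\delta.$$

*Proof.* Let $\theta_{k\ell}\in I_s$. A bandwidth matching $\vartheta_s$ or a larger scale is at least $c_1^2\theta_{k\ell}/2$. So a bandwidth omitted from (2.1) matches a smaller scale, and then $\theta_{k\ell}/\hbar_t\ge c_1^2n^{c_1}/2$. Thus

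$$\Big|\bar K_{ij}-\sum_{t=1}^T\alpha_te^{-\theta_{k\ell}/\hbar_t}\Big|\le\frac1n.\tag{B.1}$$

For every $a>0$ and $y\ge1/2$,

$$|\partial_ye^{-ay}|\le ae^{-a/2}\le1,\qquad|\partial_y^2e^{-ay}|\le a^2e^{-a/2}\le3.\tag{B.2}$$

For $i\neq j$, write $\|x_i-x_j\|^2/h_t=ay$ with $a=\theta_{k\ell}/\hbar_t$ and $y=(1+\xi_{ij})\hbar_t/h_t$. Then $y\ge1/2$ and $|y-1|\le3\delta$. Each off-diagonal entry of $K(h)-\bar K(\hbar)$ is therefore at most $3\delta+1/n$ in modulus. Each diagonal entry is at most $1$ in modulus. ∎

### B.2 Proof of Proposition A.2

The row-sum bound follows from Lemmas B.1 and B.2 with $h=\hbar$ and $\delta=\xi$.

For any $n\times n$ matrix $Y$, writing $PYP$ in the basis $\mathbf 1_{\mathcal C_k}/\sqrt{n_k}$ shows that

$$\|PYP\|\asymp\frac1n\max_{k,\ell}\Big|\sum_{i\in\mathcal C_k,\,j\in\mathcal C_\ell}Y_{ij}\Big|.\tag{B.3}$$

Fix a block $(k,\ell)$, and let $Z$ be the sum of $\xi_{ij}$ over its pairs with $i\ne j$. On the event $\xi\le1/3$, Taylor's formula with (B.1) and (B.2) gives

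$$E_{ij}=q_{k\ell}\,\xi_{ij}+O(\xi^2+1/n)\qquad(i\ne j),$$

where $q_{k\ell}$ is constant on the block and $|q_{k\ell}|\le1$. The block sum of $E$ is thus $O(|Z|+n+n^2\xi^2)$. Since $\sqrt n\rho\le1+n\rho^2$, it suffices to prove

$$|Z|\prec n+n^{3/2}\rho.\tag{B.4}$$

Fix $\varepsilon>0$, and define $\tilde Z$ like $Z$, using $\tilde\xi_{ij}=\xi_{ij}\mathbf 1\{|\xi_{ij}|\le n^\varepsilon\rho\}$. Then $\tilde Z=Z$ with high probability. As $\|A_k\|^2\le\operatorname{Tr}\Sigma_k$, the Cauchy–Schwarz inequality gives $0\le1+\xi_{ij}\le1+\|z_i\|^2+\|z_j\|^2$. So (M) bounds $\mathbb E\xi_{ij}^2$ by a fixed power of $n$. By Lemma B.1,

$$|\mathbb E\tilde\xi_{ij}|\le(\mathbb E\xi_{ij}^2)^{1/2}\,\mathbb P\{|\xi_{ij}|>n^\varepsilon\rho\}^{1/2}\le1/n,$$

and hence $|\mathbb E\tilde Z|\le n$. Changing one $z_i$ changes $\tilde Z$ by at most $4n^{1+\varepsilon}\rho$. McDiarmid's inequality therefore gives

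$$\mathbb P\{|\tilde Z-\mathbb E\tilde Z|\ge n^{3/2+2\varepsilon}\rho\}\le2\exp(-n^{2\varepsilon}/8),$$

which proves (B.4). ∎

## Appendix C. Perturbation analysis for normalized Laplacian matrices

*Proof of Theorem 2.2.* Some bandwidth matches the scale of $\theta_{k\ell}$, so $c_4e^{-2/c_1^2}\le\bar K_{ij}\le1$. Hence $\bar D_{ii}\asymp n$. The weights $w_{ij}=n(\bar D_{ii}\bar D_{jj})^{-1/2}$ and the entries $\bar L_{ij}=w_{ij}\bar K_{ij}$ are therefore bounded and blockwise constant. In particular $\|\bar L\|\lesssim n$, and Assumption 3 again gives $\rho\lesssim n^{-c_3}$.

Let $E=K-\bar K$ and $\eta=\|E\|_\infty$. By Proposition A.2, $\eta=o(n)$ with high probability. The relative degree errors are

$$\kappa_i:=\frac{D_{ii}}{\bar D_{ii}}-1=\frac1{\bar D_{ii}}\sum_jE_{ij}.$$

Thus $|\kappa_i|\lesssim\eta/n$, and $|\sum_{i\in\mathcal C_k}\kappa_i|\lesssim\|PEP\|$ by (B.3). Expanding $L_{ij}=w_{ij}(\bar K_{ij}+E_{ij})(1+\kappa_i)^{-1/2}(1+\kappa_j)^{-1/2}$ gives

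$$L_{ij}-\bar L_{ij}=w_{ij}E_{ij}-\tfrac12\bar L_{ij}(\kappa_i+\kappa_j)+O\big(|E_{ij}|\eta/n+\eta^2/n^2\big).$$

Summing absolute values along a row, and signed values over a block, we obtain

$$\|L-\bar L\|_\infty\lesssim\eta,\qquad\|P(L-\bar L)P\|\lesssim\|PEP\|+\eta^2/n.$$

So $L-\bar L$ satisfies both conclusions of Proposition A.2. The proof of Theorem 2.1 now applies to $(L,\bar L)$ without change. ∎

## Appendix D. Analysis of the clustering algorithm

### D.1 Data-adaptive bandwidths

*Proof of Corollary 3.1.* Work on the high-probability event $\xi\le1/3$. Each squared distance lies between $1-\xi$ and $1+\xi$ times its mean. Order statistics are monotone and homogeneous, so $|h_t/\hbar_t^*-1|\le\xi$. If $\hbar^*_t\in I_s$, then $h_t$ matches $\vartheta_s$, so $h$ is admissible as well. Lemma B.2 gives

$$\|K(h)-\bar K(\hbar)\|_\infty\le2+3n\xi\prec1+n\rho\qquad\text{for both }\hbar=\hbar^*\text{ and }\hbar=h.$$

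By the triangle inequality, Weyl's inequality and Assumption 6, both reference matrices have gap at least $c_6n/2$ with high probability. Apply Proposition A.1, using $\tau\le2\eta$, $\nu\lesssim n^{-1/2}$ and $\bar\lambda_1\le n$. ∎

### D.2 Exact recovery

*Proof of Theorem 3.2.* Use Corollary 3.1 with $\bar K(\hbar^*)$, and put $a_k=S\bar a_k$. These points are $\bar s$-separated, and

$$\delta:=\max_k\max_{i\in\mathcal C_k}\|y_i-a_k\|\prec\rho+1/n.$$

Let $C_0=\sqrt{(1+\varepsilon_*)/c_4}$. By Assumption 7, $\bar s>2(C_0+2)\delta$ with high probability. Work on this event.

The true labels with centers $a_k$ have loss at most $n\delta^2$, so the output has loss at most $(1+\varepsilon_*)n\delta^2$. Each $\mathcal C_k$ therefore contains a point within $C_0\delta$ of some output center $\hat a_{\sigma(k)}$. It follows that $\|a_k-\hat a_{\sigma(k)}\|\le(C_0+1)\delta<\bar s/2$, so $\sigma$ is injective and hence a permutation. For $i\in\mathcal C_k$ and $\ell\ne k$,

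$$\|y_i-\hat a_{\sigma(k)}\|\le(C_0+2)\delta<\bar s-(C_0+2)\delta\le\|y_i-\hat a_{\sigma(\ell)}\|.$$

Thus $\hat\pi(i)=\sigma(k)$. ∎

## Appendix E. The need for a moment condition

We construct two models whose samples almost always coincide, but whose informative matrices are too far apart for (2.4a) or (2.4c) to hold in both.

*The models.* Take three clusters of size $n/3$, and let

$$r=2,\quad p=d_k=n,\quad\vartheta=\hbar=(1,n),\quad c_1=\tfrac13,\quad\alpha=(\tfrac12,\tfrac12),\quad a=n^{-1/10},\quad b=n^{-1/2}.$$

Choose bounded centers such that $e^{-\|\mu_k-\mu_\ell\|^2}$ equals $(1+a)/2$ for the pair $\{1,2\}$ and $1/2$ for the other two pairs. In the first model, $x_i=\mu_k+g_i/\sqrt n$ with independent standard Gaussian vectors $g_i$.

In the second model, replace $g_i$ by $s_ig_i$ for $i\in\mathcal C_1$. The independent factors $s_i$ equal $(1+be^n)^{1/2}$ with probability $e^{-n}$, and equal $1$ otherwise. So $A_1=\sqrt{(1+b)/n}\,I$, and $z_i=s_ig_i/\sqrt{1+b}$ is isotropic. Assumption 2 is inherited from the Gaussian case, since $b|\operatorname{Tr}B|\le\|B\|_{\rm F}$. Both models have $\rho\asymp\phi\asymp b$, and their samples coincide with probability at least $1-ne^{-n}$.

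*The informative matrices.* Let $F,F'$ be $4e^2$ times the $3\times3$ matrices of block values of $\bar K$ in the two models. With $J$ the all-ones matrix and $\mathbf e_k$ the coordinate vectors,

$$\begin{aligned}F&=I+(1+2e^2)J+a(\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top)+O(1/n),\\F'-F&=-b\big[\mathbf e_1\mathbf e_1^\top(I+J)+(I+J)\mathbf e_1\mathbf e_1^\top\big]+o(b).\end{aligned}$$

Write $(f_j,v_j)$ and $(f_j',v_j')$ for their ordered eigenpairs. By first-order perturbation, both matrices have second eigenvalue $1+a/3+o(a)$ and third eigenvalue $1-a+o(a)$. The corresponding eigenvectors tend to $(1,1,-2)/\sqrt6$ and $(1,-1,0)/\sqrt2$. Hence $\Delta\asymp n^{9/10}$, and both models satisfy Assumptions 1–4 of [1]. The rates (2.4a) and (2.4c) are of order $n^{1/10}$ and $n^{-9/20}$.

*Failure of (2.4a).* The top eigenvalue is separated from the others by a constant, and $v_1\to(1,1,1)/\sqrt3$. So $f_1'-f_1=-8b/3+o(b)$. The two values of $\bar\lambda_1$ thus differ by order $n^{1/2}$, and (2.4a) cannot hold in both models.

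*Failure of (2.4c).* We have

$$(f_3'-f_2)\langle v_2,v_3'\rangle=v_2^\top(F'-F)v_3'=-b/\sqrt3+o(b),$$

so $|\langle v_2,v_3'\rangle|\asymp b/a=n^{-2/5}$. The truncations $F_{(2)}=F-f_3v_3v_3^\top$ and $F'_{(2)}=F'-f_3'v_3'v_3'^\top$ therefore satisfy

$$\big|v_2^\top(F'_{(2)}-F_{(2)})v_3\big|=\big|f_3'\langle v_2,v_3'\rangle\langle v_3',v_3\rangle\big|+O(b)\asymp n^{-2/5}.$$

Up to the factor $4e^2$, these truncations are the Gram matrices of the three cluster rows of $\bar U\bar\Lambda^{1/2}$, and those rows are bounded. If (2.4c) held in both models, the Gram matrices would differ by $O(n^{-9/20+\varepsilon})$ for every $\varepsilon>0$, a contradiction.

The first model satisfies (M), so Theorem 2.1 applies to it. Both bounds therefore fail in the second model. ∎
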